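# A Short Analysis of Dynamic DBSCAN by Counting Grid Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the core points of the dynamic DBSCAN algorithm of Shin, Shomorony and Macgregor (2025) estimate a density level set at a near-optimal rate. The proof uses only Markov's inequality and the intermediate value theorem. It improves the constant in their theorem and also admits the logarithmic core threshold for which their update time is stated. A counting argument recovers that update time for a streamlined form of their data structure. Their further claim that the structure keeps a spanning forest under deletions is false. We give a counterexample and a repair with update time $O(d\log n+\log^4 n)$, which is expected amortised rather than worst-case.

## 1 INTRODUCTION

Density-based clustering treats the connected pieces of a high-density region as clusters. Its best-known form is DBSCAN (Ester et al., 1996), which marks points with many neighbours as *core points* and joins nearby core points. Two questions arise: how well the core points approximate the dense region, and how quickly the clusters can be updated when the data change.

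On the first question, Jiang (2017) and Jang and Jiang (2019) obtained near-optimal Hausdorff error. Esfandiari et al. (2021) matched it in almost linear time by counting points in grid cells. On the second, Gan and Tao (2017) maintained an approximate clustering in fixed dimension using a grid and dynamic graph connectivity.

More recently, Shin, Shomorony and Macgregor (2025), henceforth SSM, addressed both questions with $t$ shifted grids and a core threshold $k$. They state three theorems:

1. An update takes $O(t^2k(d+\log n))$ time.
2. The structure maintains a spanning forest of the collision graph of the core points.
3. The core points are near-optimally close to the level set in Hausdorff distance.

We take the third, which occupies most of their analysis, as the main theorem. Their proof follows Esfandiari et al. It imports a Vapnik–Chervonenkis (VC) bound over all cubes (Chaudhuri and Dasgupta, 2010). It then finds a sample near each point of the level set at a second, smaller scale, shows that this sample is a core point, and compares scales in a two-case appendix.

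Our proof (Section 4.3, which does not depend on Sections 3–4.2) needs neither the VC bound nor the second scale, and one identity replaces the appendix. The probability that a cell misbehaves is at most a small multiple of its mass, and the masses in a grid sum to one. A cell holding $k$ samples then supplies core points directly.

Arguing cell by cell is standard for histograms. The closest such analyses are those of Singh et al. (2009) and Steinwart (2015), and our passage from a cell average to a single point appears in the former. Singh et al. use relative VC inequalities, an upper bound on the density and a thickness condition on the level set. We use none of these, and no bound on the number of cells.

We also prove the time bounds of the first theorem. The second theorem is false, and our repair falls short of the original claim: **we do not obtain correct clusters under deletions within the stated worst-case time.** The main theorem concerns only the core points and is unaffected.

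## 2 PRELIMINARIES

A dataset $X$ of indexed points in $\mathbb R^d$ starts empty and changes by insertions and deletions. In the *sampling model*, the points are i.i.d. with density $f$, and the schedule of inserted and deleted indices is fixed in advance. In running times, $n$ bounds $|X|$. In Section 4.3, $n\ge2$ is the current size of $X$.

### 2.1 DBSCAN

The following definitions are those of SSM.

**Definition 1 (Cells).** Draw $\eta_1,\dots,\eta_t$ uniformly from $[0,2\varepsilon]$, independently of each other and of the data, and let $h_i(x)=\lfloor (x+\eta_i\mathbf 1)/(2\varepsilon)\rfloor$. The *cells* of grid $i$ are the fibres of $h_i$. Each is a cube of side $2\varepsilon$ and diameter $w:=2\varepsilon\sqrt d$.

**Definition 2 (Core Points).** A cell is *full* if it contains at least $k$ points of $X$. The *core set* $C$ consists of the points of $X$ lying in a full cell. The graph $H$ on $C$ joins two points if they share any cell. Its components are the clusters.

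**Definition 3 (Level Set and Error).** For $\lambda>0$ let $L=\{x:f(x)\ge\lambda\}$, assumed nonempty. With Euclidean distances, put
$$\mathrm{dist}_{\mathrm{Haus}}(C,L)=\max\Big\{\sup_{c\in C}\mathrm{dist}(c,L),\ \sup_{x\in L}\mathrm{dist}(x,C)\Big\}.$$

### 2.2 Dynamic Forests

Euler tour trees (Henzinger and King, 1999) support three operations on a forest in $O(\log n)$ worst-case time. LINK adds an edge unless it would close a cycle, CUT removes an edge if present, and ROOT identifies the tree containing a vertex.

They do not find a replacement for a removed edge. For that we use the next lemma, whose proof is recalled in Appendix A.

**Lemma 1 (Holm et al., 2001).** *A spanning forest of an initially edgeless multigraph on at most $n$ vertices can be maintained in $O(\log^2 n)$ amortised time per edge insertion or deletion, with ROOT taking $O(\log n)$ time.*

## 3 DYNAMIC DBSCAN ALGORITHM

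Each nonempty cell stores its size, a linked list of its points and a linked list of its core points. Each point $x$ stores pointers to its cells and list positions, and the number $m(x)$ of full cells containing it. Thus $x\in C$ exactly when $m(x)>0$.

Following SSM, we join consecutive core points within each cell. Call the resulting multigraph $P$. We keep a forest $G\subseteq P$.

> **Algorithm 1**
>
> INITIALISE: draw the $t$ shifts.
>
> ADDPOINT$(x)$ or DELETEPOINT$(x)$:
> 1. Add $x$ to, or remove it from, its $t$ cells, and set $m(x)$. An absent point has counter zero.
> 2. In each of these cells whose size passes between $k-1$ and $k$, adjust the counters of the other $k-1$ points.
> 3. A point *switches* if its counter went from zero to positive or the reverse. Append each such point to, or splice it out of, its $t$ core lists. Report the edge changes of $P$ to $G$.
>
> GETCLUSTER$(x)$: if $x\in C$, return ROOT$(x)$. Otherwise return the root of a core point in one of the cells of $x$, or report noise if there is none.

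The forest can follow either of two rules. The *plain rule*, used by SSM, calls LINK on each new edge and CUT on each removed edge. The *replacement rule* uses Lemma 1.

Apart from the order of the lists, we have changed two things. Non-core points are assigned at query time, so they never need relinking. Counters replace SSM's printed deletion test, which overlooks a point sharing two cells of size exactly $k$ with the deleted point. The set $C$ is the one SSM define and analyse.

## 4 THEORETICAL RESULTS

### 4.1 Time Complexity

As in SSM, computing a hash value and locating its cell is charged $O(d)$ time.

**Theorem 1.** *INITIALISE takes $O(t)$ time and GETCLUSTER takes $O(t+\log n)$ time. An update takes:*

1. *$O(td+t^2k\log n)$ worst-case time under the plain rule;*
2. *$O(td+\min\{t,3^d\}\,tk\log^2n)$ amortised time under the replacement rule;*
3. *$O(td+tk\log^2 n)$ expected amortised time under the replacement rule in the sampling model.*

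*Proof.* The bounds for INITIALISE and GETCLUSTER are immediate. If $S$ points switch, an update costs $O(td+tk+tS)$ plus at most $3tS$ edge changes. It remains to bound $S$.

Let $Y$ be the dataset with $x$ present. A switching point other than $x$ is non-core in $Y\setminus\{x\}$, so any cell containing it holds at most $k-1$ points of that set. It lies in one of the $t$ cells of $x$, and these are covered by $3^d$ cells of the first grid. Hence $S\le\min\{t,3^d\}\,k$, which gives items 1 and 2.

For item 3 we use backwards analysis (Seidel, 1993). For each core point $y$ of $Y$, choose $k$ witnesses in a common full cell, including $y$ itself. Then $y$ can switch only if $x$ is one of its witnesses. The sum of $S$ over all $|Y|$ choices of $x$ is therefore at most $k|Y|$. The points of $Y$ are exchangeable, so $\mathbb E S\le k$. ∎

With SSM's choice $t=O(\log n)$, item 1 gives all the bounds of their Theorem 1. If also $k=O(\log n)$, then items 1 and 3 are $O(d\log n+\log^4n)$, as is item 2 for fixed $d$. For arbitrary $d$, item 2 is $O(d\log n+\log^5n)$.

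### 4.2 Correctness of Dynamic Updates

**Theorem 2.** *Under the replacement rule, $G$ is a spanning forest of $H$ after every update. Under the plain rule, this holds as long as no point has been deleted.*

*Proof.* Each cell contributes a clique to $H$ and a path through that clique to $P$. A spanning forest of $P$ is therefore one of $H$, and Lemma 1 maintains it. Without deletions $P$ only gains edges, so LINK suffices. ∎

**Proposition 1.** *Theorem 2 of SSM is false. For $d=2$ and any $k\ge1$ and $t\ge2$, there is a fixed update sequence on which their forest fails to span $H$ with probability at least $1-2^{1-t}$.*

*Proof.* Rescale so that $2\varepsilon=1$. Insert a group $A$ of $k$ points at $(\frac34,\frac14)$ and a group $B$ of $k$ points at $(\frac54,\frac34)$. Then insert $p=(\frac34,\frac34)$, insert $q=(\frac54,\frac14)$, and delete $p$.

A shift in $[\frac14,\frac34)$ partitions these points into $A\cup\{q\}$ and $B\cup\{p\}$. Any other shift gives $A\cup\{p\}$ and $B\cup\{q\}$. Suppose both kinds occur, which has probability $1-2^{1-t}$. All points are core, each of $p,q$ is adjacent in $H$ to both groups, and no edge joins $A$ to $B$.

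If the forest is correct after $p$ arrives, it is a single tree, so $q$ is attached as a leaf. Deleting $p$ demotes no other point. It also creates no link, since $p$ is last in each of its cells. Now $A$ and $B$ lie in different trees, although $q$ connects them in $H$. ∎

**Remark 1 (Why a repair needs graph connectivity).** Take $k=1$, $t=2$ and $0<\eta_2-\eta_1<2\varepsilon$. For all $z\in\mathbb Z^d$ and $b\in\{0,1\}^d$, some point has $h_1=z$ and $h_2=z+b$. Name the vertices of an $N$-vertex graph by nonzero strings in $\{0,1\}^{d/2}$, where $d=O(\log N)$.

Represent a pair $(u,v)$ by two points with $h_2=(u,v)$, one with $h_1=(u,0)$ and one with $h_1=(0,v)$. Do this for every edge and every pair $(u,u)$. The components of $H$ then correspond to those of the graph. So SSM's first two theorems together would give fully dynamic connectivity in $O(\log N)$ time per operation. The best bound we know is $O(\log N(\log\log N)^2)$ expected amortised time (Huang et al., 2023).

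### 4.3 Approximation of Density Level Sets

#### 4.3.1 Assumptions and Parameter Setup

We work in the sampling model under SSM's two assumptions.

**Assumption 1.** The support $\mathcal X$ of $f$ is compact and convex, and $f$ is continuous on $\mathcal X$.

**Assumption 2.** There are $\beta,R_1,R_2,\lambda_c>0$ such that every $x\in\mathcal X$ with $\lambda-\lambda_c\le f(x)<\lambda$ satisfies
$$R_1\,\mathrm{dist}(x,L)^\beta\le\lambda-f(x)\le R_2\,\mathrm{dist}(x,L)^\beta .$$

We may take $R_1\le R_2$. This is forced if such an $x$ exists, and otherwise $R_2$ can be increased freely.

Extend $f$ by zero outside $\mathcal X$. We speak of the *boundary case* if this extension has a discontinuity within distance $w$ of $L$. Let $\Delta$ be the diameter of $\mathcal X$, and let $\rho>0$ be the radius of a ball inside $\mathcal X$.

Given a tolerance $a$ and a confidence parameter $\delta\in(0,1)$, define $\varepsilon$ and $r$ by
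$$(2\varepsilon)^d=\frac{k}{n\lambda(1-2a)},\qquad r=\Big(\frac{\lambda a}{R_2}\Big)^{1/\beta}.\tag{1}$$
We impose three conditions, which Corollary 1 verifies for SSM's parameters.

- **(P1)** $0<a\le\frac14$ and $3a\lambda\le\lambda_c$.
- **(P2)** $ka^2\ge3\ln(tn/\delta)$.
- **(P3)** $w\le r$, and in the boundary case $w\le\rho\min\{1,r/\Delta\}$.

#### 4.3.2 Density Level Set Estimation

The *load* of a cell $Q$ is its expected number of samples divided by $k$. By (1), it equals
$$u(Q)=\frac nk\int_Qf=\frac{\text{average of }f\text{ over }Q}{\lambda(1-2a)}.\tag{2}$$

**Lemma 2.** *With probability at least $1-\delta$, every cell of load at least $1+a$ is full, and no cell of load at most $1-a$ is full.*

*Proof.* Fix the shifts. Almost surely all cells of load zero are empty. Consider a cell of load $u>0$ with $|u-1|\ge a$, and let $N\sim\mathrm{Bin}(n,ku/n)$ count its samples. If the cell violates the lemma in either direction, then $u^{k-N}\ge1$. By Markov's inequality, applied as in Chernoff (1952), this has probability at most
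$$\mathbb E\,u^{k-N}=u^k\Big(1+\frac{k(1-u)}n\Big)^n\le g(u)^k,\qquad g(u):=ue^{1-u}.$$
The function $g$ increases up to $1$ and decreases afterwards, and $\ln g(1\pm a)\le-a^2/2+a^3/3\le-a^2/3$. Hence $g(u)\le e^{-a^2/3}$. Use this for $k-1$ factors and $g(u)\le eu$ for the last:
$$g(u)^k\le eu\,e^{-(k-1)a^2/3}\le3u\,e^{-ka^2/3}.$$
The loads in each grid sum to $n/k$. By (P2), the total failure probability is at most $(3tn/k)\,e^{-ka^2/3}\le3\delta/k$. Finally, (P1) and (P2) force $k\ge3$. ∎

**Lemma 3.** *For every $x\in L$, the closed ball $B(x,r)$ contains a cell of load at least $1+a$.*

*Proof.* We first choose a convex set $K$ with $x\in K\subseteq B(x,r)$ that contains a cell and on which $f$ is continuous. Outside the boundary case, take a cell containing $x$. In the boundary case, take $K=x+(w/\rho)(\mathcal X-x)\subseteq\mathcal X$. This set has diameter $w\Delta/\rho\le r$. It contains a ball of radius $w$, and hence any cell containing the centre of that ball.

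Suppose $f(y)<\lambda(1-a)$ for some $y\in K$. Then $f(z)=\lambda(1-a)$ at some $z$ strictly between $x$ and $y$, and Assumption 2 gives
$$\lambda a\le R_2\|z-x\|^\beta<R_2r^\beta=\lambda a,$$
a contradiction. So $f\ge\lambda(1-a)$ on $K$. By (2), the cell has load at least $\frac{1-a}{1-2a}\ge1+a$. ∎

**Theorem 3.** *Under Assumptions 1 and 2 and conditions (P1)–(P3), with probability at least $1-\delta$,*
$$\mathrm{dist}_{\mathrm{Haus}}(C,L)\le2\Big(\frac{3\lambda a}{R_1}\Big)^{1/\beta}.$$

*Proof.* Put $s=(3\lambda a/R_1)^{1/\beta}$, so that $w\le r\le s$, and assume the event of Lemma 2. For $x\in L$, the cell given by Lemma 3 is full. Its samples are core points, so $\mathrm{dist}(x,C)\le r$.

Conversely, each $c\in C$ lies in a full cell, whose load exceeds $1-a\ge\frac{1-3a}{1-2a}$. By (2), this cell contains a point $y$ with $f(y)>\lambda(1-3a)$. Either $y\in L$, or (P1) and Assumption 2 give $\mathrm{dist}(y,L)\le s$. Hence $\mathrm{dist}(c,L)\le w+s\le2s$. ∎

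It remains to substitute SSM's parameters. For a constant $C_0>0$, they take
$$t=100\log(n/\delta),\qquad C_{\delta,n}=C_0\log(t/\delta)\sqrt{d\log n},\qquad a=C_{\delta,n}/\sqrt k,$$
with $\varepsilon$ as in (1). Their lower bounds on $k$, stated precisely in their Appendix B, ensure $a\to0$. For fixed $d$, their upper bound is $k=O\big((\log n)^{d/(2\beta+d)}n^{2\beta/(2\beta+d)}\big)$. In their extension to $d=\Theta(\log^cn)$, it is smaller than
$$k^*:=\Big(\frac{C_{\delta,n}}{R_2}\Big)^{\frac{2d}{2\beta+d}}(4d)^{-\frac{\beta d}{2\beta+d}}\,\lambda^{\frac{2\beta+2d}{2\beta+d}}\,n^{\frac{2\beta}{2\beta+d}}.$$
That extension must be read as excluding the boundary case (Remark 2).

**Corollary 1 (Theorem 3 of SSM, with 3 in place of 10).** *For these parameters and all large $n$, with probability at least $1-\delta$,*
$$\mathrm{dist}_{\mathrm{Haus}}(C,L)\le2\Big(\frac{\lambda}{R_1}\cdot\frac{3\,C_{\delta,n}}{\sqrt k}\Big)^{1/\beta}.$$

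*Proof.* Condition (P1) holds because $a\to0$. Condition (P2) holds because $ka^2=C_{\delta,n}^2=\omega(\log n)$. For (P3), substituting into (1) gives
$$\Big(\frac wr\Big)^d=\frac{d^{d/2}\,k}{n\lambda(1-2a)}\Big(\frac{R_2\sqrt k}{\lambda C_{\delta,n}}\Big)^{d/\beta}=\frac{(k/k^*)^{1+d/(2\beta)}}{2^d(1-2a)}.$$
The last denominator is at least $1$, so $k\le k^*$ implies $w\le r$. For fixed $d$, the relation $C_{\delta,n}^2=\omega(\log n)$ gives $k/k^*\to0$. Then $w/r\to0$ and $r\to0$, so (P3) holds in the boundary case too. ∎

**Remark 2 (The boundary case).** SSM's proof does not consider a jump of $f$ at the edge of its support. For fixed $d$, Corollary 1 covers such jumps. For growing $d$, no condition that ignores the shape of $\mathcal X$ can cover them. If $f=\lambda$ on a sufficiently long, thin box, both assumptions hold, but with high probability no two samples share a cell and $C$ is empty.

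**Remark 3 (A wider range of thresholds).** SSM use $k=O(\log n)$ for speed and $k=\omega(\log n)$ for accuracy. Theorem 3 lets one value serve both purposes. Fix $d$ and $f$, let $t=O(\log n)$, and put $k=\lceil3a^{-2}\ln(tn/\delta)\rceil$.

A small constant $a$ gives $k=\Theta(\log n)$ and $w\to0$, and so achieves any prescribed constant error. Taking instead $a=M(\log n/n)^{\beta/(2\beta+d)}$ gives $w/r=O(M^{-2/d-1/\beta})$, so (P3) holds for a large constant $M$. The error is then $O((\log n/n)^{1/(2\beta+d)})$, the rate in the lower bound of Tsybakov (1997).

## 5 DISCUSSION

The accuracy of grid-based DBSCAN follows from one tail bound summed over cells and one continuity argument. Neither uses the randomness of the shifts.

We leave open whether the components of $H$ can be maintained in $O(d\log^3n+\log^4n)$ worst-case time when $t,k=\Theta(\log n)$. An update changes $O(t^2k)$ edges of $P$, so a worst-case connectivity structure such as that of Meierhans et al. (2026) can be used in place of Lemma 1, at the price of further logarithmic factors.

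## A Proof of Lemma 1

This argument is due to Holm et al. (2001). It is needed only for the replacement rule.

Give each edge a nonnegative integer level. Let $G_i$ consist of the forest edges of level at least $i$, so that $G_0=G$. We maintain two invariants:

1. The ends of every level-$i$ edge are connected in $G_i$.
2. Every tree of $G_i$ that has an edge has at most $n/2^i$ vertices.

They imply that $G$ is spanning and that levels are at most $\log_2n$.

A new edge gets level $0$ and is passed to LINK. A deleted non-forest edge is simply discarded. To delete a forest edge $uv$ of level $\ell$, cut it from $G_0,\dots,G_\ell$, and do the following for $i=\ell,\dots,0$.

Let $T$ be the smaller of the two trees of $G_i$ containing $u$ and $v$. Raise its level-$i$ forest edges to level $i+1$. This respects invariant 2, since $T$ has at most half the vertices of the former tree. Then examine the level-$i$ non-forest edges incident to $T$, one at a time. If both ends lie in $T$, raise the edge. Otherwise, by invariant 1, it joins $T$ to the other tree. In that case add it to $G_0,\dots,G_i$ and end the deletion.

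If a replacement is found at level $i$, the trees of $G_0,\dots,G_i$ regain their former vertex sets. At each level searched without success, no edge of that level joins the two parts. Both invariants therefore persist.

Store each $G_i$ in Euler tour trees, augmented with counts of vertices, level-$i$ forest edges and incident level-$i$ non-forest edges. Finding and raising an edge then costs $O(\log n)$, and each edge is raised at most $\log_2n$ times. All other work costs $O(\log n)$ per level per update, which gives $O(\log^2n)$ amortised time. ∎
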